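# NON-NEGATIVE SOURCE SEPARATION: THE COST OF CHOOSING AN ADMISSIBLE SOLUTION CONTINUOUSLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a non-negative source separation problem has many admissible solutions, one would like to select one that depends continuously on the data, up to scale and ordering. This is possible for two sources. We determine its worst-case cost for $p\ge3$ sources and $m\times n$ data of rank $p$, with $m\le n$. An exact continuous decomposition requires $m$ sources, as many as there are observed signals. If $m\ge2p$, the fraction of the energy that a continuous approximation with $r\le m$ sources can be guaranteed to explain is of order $\max(1/p,r/m)$. If $m\ge4p/3$ and $n\ge2p+8$, a continuous weighted list of admissible solutions requires of order $pn$ entries. The first bound is exact, and the other two are tight up to absolute constants.

## 1. INTRODUCTION

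Consider $m$ signals of $n$ samples, obtained by mixing $p$ sources according to

$$X=AS,\qquad A\ge0,\quad S\ge0,\tag{1}$$

where $A$ is $m\times p$ and $S$ is $p\times n$. A pair satisfying (1) is called an admissible solution. Moussaoui, Brie and Idier [1] raised three questions: when the solution is unique, what the range of admissible solutions is, and whether a preferable one can be defined. They answered the first two for $p=2$ and left the third aside.

Uniqueness has since been studied in depth [2, 3], and a unique solution is known to be stable under noise [2]. Criteria such as minimum volume identify the sources under additional assumptions on the factors [4]. Without such assumptions, the admissible set can be disconnected already for $p=3$ [5, 6].

This paper concerns the third question. We require only that the preferred solution vary continuously with the data. We then allow three concessions: more sources, an approximate fit, or several solutions at once. To our knowledge, their cost has not been determined before. The closest works concern other problems. The Borsuk–Ulam theorem is used against continuous approximation schemes in [7], continuous branches of root-finding algorithms are counted in [8], and weighted lists replace a discontinuous choice of pose for point clouds in [9].

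Section 2 gives the definitions. Section 3 shows that no concession is needed for two sources. Section 4 treats more than two sources, with matching lower and upper bounds for each concession.

## 2. PROBLEM STATEMENT

We assume $2\le p\le m\le n$. The case $m>n$ follows by transposition. Let $\mathcal X_p$ be the set of $m\times n$ matrices of rank $p$ of the form (1). Let $\mathcal X_p^+\subset\mathcal X_p$ consist of those having a solution with strictly positive entries. Continuity will be required only on $\mathcal X_p^+$, so the lower bounds do not rely on rank-deficient data or on data with zeros. The matrix norm is the Frobenius norm.

### 2.1. Scale and Ordering

The scale indeterminacy disappears if the $j$-th source is represented by its *contribution* $C_j=a_js_j^T$, a non-negative matrix of rank at most one. The ordering indeterminacy disappears if the contributions are left unordered.

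A *decomposition with $r$ sources* is therefore a multiset $D=\{C_1,\dots,C_r\}$ of such matrices, possibly zero. These form a space $\mathcal D_r$, with distance

$$\min_{\pi}\max_j\|C_j-C'_{\pi(j)}\|,$$

where $\pi$ runs over the permutations. We call $D$ an *exact* decomposition of $X$ if $\sum_jC_j=X$. For $r=p$, the exact decompositions are the admissible solutions up to scale and ordering.

### 2.2. Definitions

**Definition 1** *A rule with $r$ sources is a continuous map $F:\mathcal X_p^+\to\mathcal D_r$. It is exact if $F(X)$ is an exact decomposition of $X$ for every $X$. Writing $\hat X$ for the sum of the contributions in $F(X)$, the best guaranteed explained fraction is*

$$e(r)=\sup_F\ \inf_{X\in\mathcal X_p^+}\left(1-\frac{\|X-\hat X\|^2}{\|X\|^2}\right).$$

**Definition 2** *A list of length $L$ assigns to each $X\in\mathcal X_p^+$ a probability measure $\mu_X$ on $\mathcal D_p$, carried by at most $L$ exact decompositions of $X$. The map $X\mapsto\int f\,d\mu_X$ must be continuous for every bounded continuous $f$.*

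In a list, a solution may appear or disappear, provided its weight passes through zero.

**Remark 1** A fixed number of multiplicative updates [10], started from a fixed positive pair, defines a rule. So does the minimizer over $\mathcal D_r$ of a jointly continuous criterion, if it is unique for every $X$ and locally bounded in $X$.

## 3. CASE OF TWO SOURCES

The following construction is classical [11]. It is the corner $(\alpha_{\max},\beta_{\max})$ of the rectangle of solutions found in [1].

**Proposition 1** *For $p=2$ there is an exact rule with two sources.*

**Proof 1** Normalize the rows of $X$ to unit sum. Their convex hull is a non-degenerate segment that depends continuously on $X$, and so does the unordered pair of its endpoints. Take these endpoints as the rows of $S$. Each row of $X$ is a non-negative combination of them, with coefficients given by $A=XS^T(SS^T)^{-1}$. The unordered contributions are thus continuous. ∎

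## 4. CASE OF MORE THAN TWO SOURCES

### 4.1. Preliminaries

Let $J$ denote a square matrix of ones of the appropriate size. For $\eta>0$, put

$$X^\eta=(I+\eta J)\,X\,(I+\eta J).$$

**Lemma 1** *(a) If $X\in\mathcal X_p$, then $X^\eta\in\mathcal X_p^+$. (b) If $X_\nu\to X$ and $D_\nu\in\mathcal D_r$ is an exact decomposition of $X_\nu$, then a subsequence of $(D_\nu)$ converges to an exact decomposition of $X$.*

**Proof** (a) The rank is unchanged. No column of $A$ and no row of $S$ vanishes, so $(I+\eta J)A$ and $S(I+\eta J)$ are positive. (b) The contributions lie entrywise between $0$ and $X_\nu$, and the non-negative matrices of rank at most one form a closed set. ∎

Say that a complex function on a subset of the unit sphere of $\mathbb C^M$ has *weight* $w$ if it is continuous and $f(\omega z)=\omega^wf(z)$ whenever $|\omega|=1$. The next lemma is the standard Borsuk–Ulam theorem for the circle group.

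**Lemma 2** *Let $g_1,\dots,g_a$ be defined on the sphere, and let $f_1,\dots,f_b$ be defined on their common zero set $Z$. Suppose that all have positive integer weights and that $a+b\le M-1$. Then $f_1,\dots,f_b$ have a common zero in $Z$.*

**Proof** Extend each $f_k$ to the sphere by Tietze's theorem. Restore its weight $w$ by averaging $\omega^{-w}f_k(\omega z)$ over the circle, which leaves it unchanged on $Z$. A function of weight $w$ is a section of a line bundle on $\mathbb{CP}^{M-1}$ with Euler class $wh$, where the cohomology ring is $\mathbb Z[h]/(h^M)$. The direct sum of the $a+b$ bundles has Euler class a non-zero multiple of $h^{a+b}\ne0$. Hence each of its sections vanishes somewhere [12]. ∎

We now build a family of data matrices. Fix $d\ge1$ with $q=2d+1\le p$, and let $M=m-p+q$. For a unit vector $z\in\mathbb C^M$ with entries $z_i=\rho_ie^{\mathrm i\theta_i}$, and for $l\in\mathbb Z$, define

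$$u_l=\big(\rho_ie^{\mathrm il\theta_i}\big)_{i=1}^M,\qquad g_l(z)=\sum_i\rho_i^2e^{\mathrm il\theta_i}.$$

Both have weight $l$. Moreover $u_1=z$, $u_{-l}=\bar u_l$ and $u_k^*u_l=g_{l-k}(z)$. On

$$Z=\{z:\ g_1(z)=\dots=g_{2d}(z)=0\},$$

the vectors $u_{-d},\dots,u_d$ are therefore orthonormal. For $z\in Z$, put

$$Y(z)=\sum_{|l|\le d}\lambda_l^2\,u_lu_l^*,\qquad\lambda_l=1-\frac{|l|}{d+1}.\tag{2}$$

This matrix has rank $q$, and $Y(\omega z)=Y(z)$.

The Fejér kernel $\Phi(\theta)=\sum_{|l|\le d}\lambda_le^{\mathrm il\theta}$ is non-negative. Let $B\ge0$ be the $M\times q$ matrix with entries

$$B_{ij}=q^{-1/2}\rho_i\,\Phi(\theta_i-2\pi j/q).$$

For $|l|,|l'|\le d$, the sum $\sum_{j=1}^qe^{2\pi\mathrm i(l-l')j/q}$ vanishes unless $l=l'$. Expanding $BB^T$ thus gives $BB^T=Y(z)$. Consequently, for $\varepsilon>0$,

$$X(z)=\begin{bmatrix}Y(z)&0&0\\0&\varepsilon I_{p-q}&0\end{bmatrix}\in\mathcal X_p,\qquad X(\omega z)=X(z).\tag{3}$$

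The vectors $u_l$ are padded with zeros when they multiply an $m\times n$ matrix.

### 4.2. Additional Sources

**Proposition 2** *For $p\ge3$, an exact rule with $r$ sources exists if and only if $r\ge m$.*

Thus no exact rule is more economical than the one that treats every observed signal as a source.

**Proof 2** For $r\ge m$, take one contribution per row of $X$. For the converse, we may add zero contributions and suppose that $F$ is an exact rule with $r=m-1$ sources. Use (3) with $d=1$ and $\varepsilon=1$, and put $R=M-1=m-p+2$.

For a contribution $C$, a point $z\in Z$ and an integer $k\ge0$, define

$$\varphi_k(C,z)=\left(\frac{z^TCu_0}{u_0^TCu_0}\right)^{k}u_0^TCz,$$

with $\varphi_k=0$ when $u_0^TCu_0=0$. Since $C\ge0$ and $|z_i|=(u_0)_i$, we have $|\varphi_k|\le u_0^TCu_0$. Hence $\varphi_k$ is continuous in $(C,z)$. Let $\sigma_k(D,z)=\sum_j\varphi_k(C_j,z)$.

By (3), the function $z\mapsto\sigma_k(F(X(z)^\eta),z)$ has weight $k+1$. Take these functions for $2\le k\le R-1$. Together with $g_1$ and $g_2$, they number $M-1$, so Lemma 2 gives a common zero for every $\eta$. Let $\eta\to0$ and apply Lemma 1(b) along a subsequence. We obtain $z\in Z$ and an exact decomposition $D\in\mathcal D_{m-1}$ of $X(z)$ such that

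$$\sigma_k(D,z)=0,\qquad2\le k\le R-1.\tag{4}$$

Each diagonal entry of the block $I_{p-3}$ is the only non-zero entry of its row and column. A contribution that is non-zero there vanishes everywhere else. So at most $m-1-(p-3)=R$ contributions $C_j=a_js_j^T$ satisfy $u_0^TC_ju_0>0$. For these, put

$$\zeta_j=\frac{z^Ta_j}{u_0^Ta_j},\qquad w_j=(u_0^Ta_j)(s_j^Tz),$$

so that $\sigma_k=\sum_j\zeta_j^kw_j$. The other contributions satisfy $u_0^TCz=z^TCz=z^*Cz=0$.

By (2), $Y(z)z=z/4$. Exactness then gives

$$\sigma_0=u_0^TX(z)z=\frac{g_1}4=0,\qquad\sigma_1=z^TX(z)z=\frac{g_2}4=0,$$

and

$$\sum_j\bar\zeta_jw_j=z^*X(z)z=\frac14.\tag{5}$$

With (4), we find $\sum_j\psi(\zeta_j)w_j=0$ for every complex polynomial $\psi$ of degree at most $R-1$. There are at most $R$ points $\zeta_j$, so some such polynomial satisfies $\psi(\zeta_j)=\bar\zeta_j$ for all $j$. This contradicts (5). ∎

### 4.3. Approximate Decompositions

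**Proposition 3** *Let $1\le r\le m$. For every integer $d\ge0$ with $2d+1\le p$ and $dr\le m-p$,*

$$\max\left(\frac1p,\frac1{\lceil m/r\rceil}\right)\le e(r)\le\frac1{E_d},\qquad E_d=\sum_{|l|\le d}\left(1-\frac{|l|}{d+1}\right)^4.\tag{6}$$

*In particular, $e(r)\le8/9$ if $p\ge3$ and $r\le m-p$. If $m\ge2p$, then*

$$\frac12\max\left(\frac1p,\frac rm\right)\le e(r)\le5\max\left(\frac1p,\frac rm\right).\tag{7}$$

For example, let $m\ge p^2$. Every data matrix has an exact solution with $p$ sources, yet no rule with $p$ sources can be guaranteed to explain more than a fraction $5/p$ of the energy. A rule with a single source already guarantees $1/p$.

**Proof 3** *Lower bound.* Split the rows into $r$ fixed non-empty groups, each of size at most $\lceil m/r\rceil$. Each group is a positive matrix $X'$. By Perron's theorem, its best rank-one approximation is unique, positive and continuous in $X'$. This approximation explains at least a fraction $1/\operatorname{rank}X'$ of $\|X'\|^2$, and $\operatorname{rank}X'\le\min(p,\lceil m/r\rceil)$. Use these $r$ approximations as contributions.

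*Upper bound.* The case $d=0$ is trivial. For $d\ge1$, let $F$ be a rule, and write $F(X(z)^\eta)=\{C_1,\dots,C_r\}$. The functions

$$f_{lk}(z)=\sum_{j=1}^r\big(u_l^TC_ju_l\big)^k,\qquad1\le l\le d,\quad1\le k\le r,$$

do not depend on the order of the contributions, and have weight $2lk$. Since $2d+dr\le M-1$, Lemma 2 gives a common zero $z\in Z$.

By Newton's identities, $r$ complex numbers whose first $r$ power sums vanish are all zero. Hence $(u_l^Ta_j)(s_j^Tu_l)=0$ for all $j$ and all $1\le l\le d$. As $a_j$ and $s_j$ are real, it follows that $u_l^*C_ju_l=0$ for $1\le|l|\le d$.

The sum $\hat X$ is thus orthogonal to the $2d$ orthonormal matrices $u_lu_l^*$, $1\le|l|\le d$. By (2) and (3),

$$\|X(z)-\hat X\|^2\ge E_d-1,\qquad\|X(z)\|^2=E_d+(p-q)\varepsilon^2.$$

As $\eta\to0$, $X(z)^\eta-X(z)$ tends to zero uniformly in $z$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves (6).

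Finally, $E_1=9/8$. The trapezoidal rule overestimates the integral of a convex function, so

$$E_d\ge2(d+1)\int_0^1t^4\,dt=\frac{2(d+1)}5.$$

For $m\ge2p$, the largest permitted $d$ satisfies $d+1\ge\frac12\min(p,m/r)$. Together with $\lceil m/r\rceil\le2m/r$, this gives (7). ∎

**Remark 2** The upper bound does not use the signs of the contributions. It also holds for rules that may return negative sources or negative mixing coefficients.

### 4.4. Lists of Admissible Solutions

**Proposition 4** *Let $3\le p<m\le n$ and $n\ge p+4$, and put $K=\min(\lfloor p/3\rfloor,m-p)$. The least length $L$ of a list satisfies*

$$K(n-p-4)+1\le L\le p(m+n-p)+1.\tag{8}$$

*In particular, $pn/10\le L\le2pn$ if $m\ge4p/3$ and $n\ge2p+8$.*

*Moreover, there is a matrix $X_0\in\mathcal X_p$ with the following property. For every neighbourhood $\mathcal U$ of $X_0$, the lower bound in (8) holds for lists defined only on $\mathcal U\cap\mathcal X_p^+$.*

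The lower bound uses the representation of three-source solutions by nested triangles [5]. It is in the spirit of the examples of Moitra and Krone reported in [6]. The localization in Step 2 follows an idea of [3], and Step 5 is the argument behind the polytopal Sperner lemma [13].

**Proof 4** *Upper bound.* Let $X_1=A_1S_1$ with positive factors. For $X$ of rank $p$ near $X_1$, the formulas

$$A=XS_1^T(S_1S_1^T)^{-1},\qquad S=(A^TA)^{-1}A^TX\tag{9}$$

give a continuous positive solution. So $\mathcal X_p^+$ is open in the manifold of matrices of rank $p$, whose dimension is $p(m+n-p)$. It is covered by open sets, each carrying a continuous solution. By dimension theory [14], this cover has a locally finite open refinement in which every point lies in at most $p(m+n-p)+1$ sets. A subordinate partition of unity provides the weights of a list.

*Lower bound. Step 1: a family of triangles.* In the plane, let $Q=[-1,1]\times[0,3]$ and $c_\pm=(\pm\frac12,1)$. For $|\tau|\le\frac14$, let $\Delta_\tau\subset Q$ be the triangle with vertices

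$$\Big(\frac\tau2,\,0\Big),\qquad\Big(1,\,1+\frac1{1-\tau}\Big),\qquad\Big(-1,\,1+\frac1{1+\tau}\Big).$$

Its two lower sides pass through $c_+$ and $c_-$. Its upper side lies on the graph of

$$H_\tau(x)=1+\frac{1+\tau x}{1-\tau^2}.$$

For $-\frac14\le\alpha\le\beta\le\frac14$, define the point

$$P(\alpha,\beta)=(x,y)=\left(-\frac{\alpha+\beta}{1+\alpha\beta},\ 1+\frac1{1+\alpha\beta}\right).$$

Direct substitution gives

$$H_\tau(x)-y=\frac{(\tau-\alpha)(\tau-\beta)}{(1-\tau^2)(1+\alpha\beta)}.\tag{10}$$

So $P(\alpha,\beta)$ lies strictly above the graph of $H_\tau$ exactly when $\alpha<\tau<\beta$.

All these points satisfy $|x|\le8/15$ and $y\ge33/17$. They therefore lie strictly above the lines $y=\pm2x$, which carry the lower sides of $\Delta_0$. Hence, for small $|\tau|$ and uniformly in $\alpha,\beta$, we have $P(\alpha,\beta)\in\Delta_\tau$ whenever $\tau\notin(\alpha,\beta)$.

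*Step 2: control of all nested triangles.* First, the only triangle $\Delta$ with $\Delta_0\subset\Delta\subset Q$ is $\Delta_0$. Indeed, suppose that $\Delta$ had an edge on the left side of $Q$. Its third vertex would be $(1,2)$, and it would miss $(0,0)$. The right side is symmetric. So $(\pm1,2)$ are vertices of $\Delta$, and the third vertex must be $(0,0)$.

By compactness, we can fix a triangle $\Delta^*$ in the interior of $\Delta_0$ with the following property. Every triangle $\Delta$ with $\Delta^*\subset\Delta\subset Q$ has vertices $v_0,v_+,v_-$ within distance $1/10$ of $(0,0),(1,2),(-1,2)$ respectively. Let $\tau(\Delta)$ be twice the abscissa of $v_0$. Then $|\tau(\Delta)|\le1/5$.

We claim that if $\Delta$ also contains $c_\pm$, then it lies on or below the graph of $H_\tau$, where $\tau=\tau(\Delta)$. Let $\ell$ be the line through $(\tau/2,0)$ and $c_+$. The vertex $v_0$ is on or above $\ell$. If $v_+$ were strictly above $\ell$, the lower side $v_0v_+$ of $\Delta$ would pass strictly above $c_+$, which is impossible. So $v_+$ is on or below $\ell$. Its abscissa lies in $[\tau/2,1]$, where $\ell$ is a side of $\Delta_\tau$. Hence $v_+$ is on or below the graph of $H_\tau$. The same holds for $v_-$ by symmetry, and clearly for $v_0$. This proves the claim.

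*Step 3: solutions that can be switched off.* Let $N=n-p-3$, and let $\Sigma$ be the simplex of probability vectors $\xi\in\mathbb R^N$. Take $0<\delta<1/4$ so small that, for $|\tau|\le\delta$, the last assertion of Step 1 holds and $\Delta^*\subset\Delta_\tau$. For $1\le i\le N$, put

$$\gamma=\frac\delta N,\qquad t_i=(2i-N-1)\gamma,\qquad h_i=\frac\gamma2\Big(\xi_i-\frac1N\Big).$$

Note that $|h_i|\le\gamma/2$. Consider the $N+1$ open intervals

$$\Big(-\tfrac14,\ t_1-h_1\Big),\qquad\big(t_i+h_i,\ t_{i+1}-h_{i+1}\big)\ \ (1\le i<N),\qquad\Big(t_N+h_N,\ \tfrac14\Big).$$

Let $P_0(\xi),\dots,P_N(\xi)$ be the corresponding points $P(\alpha,\beta)$. Call a triangle *$\xi$-admissible* if it lies in $Q$ and contains $\Delta^*$, $c_\pm$ and these $N+1$ points.

Every $\xi$ has a coordinate $\xi_i\ge1/N$. Then $t_i$ belongs to none of the intervals, and $\Delta_{t_i}$ is $\xi$-admissible.

Conversely, let $\Delta$ be $\xi$-admissible. By Step 2 and (10), $\tau(\Delta)$ belongs to none of the intervals. Therefore $t_i-h_i\le\tau(\Delta)\le t_i+h_i$ for some $i$, which forces

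$$|\tau(\Delta)-t_i|\le\gamma/2,\qquad\xi_i\ge1/N.\tag{11}$$

The $t_i$ are spaced by $2\gamma$. So this *label* $i$ is determined by $\Delta$ and is locally constant.

*Step 4: the data.* Let $\kappa(x,y)=(1+x,\,1-x,\,y,\,3-y)^T$. Its image spans a three-dimensional space $V\subset\mathbb R^4$. The non-negative vectors of $V$ with sum $5$ are exactly those of $\kappa(Q)$. Let $G$ be the $4\times3$ matrix whose columns are the images of the vertices of $\Delta^*$.

For $\boldsymbol\xi=(\xi^1,\dots,\xi^K)\in\Pi=\Sigma^K$, define $X(\boldsymbol\xi)$ as follows.

- The first $p$ columns form $\operatorname{Diag}(G,\dots,G,I_{p-3K})$, with $K$ copies of $G$, followed by $m-p-K$ zero rows.
- In the $b$-th group of four rows, the remaining $N+3$ columns are the images under $\kappa$ of $c_+,c_-,P_0(\xi^b),\dots,P_N(\xi^b)$. These columns vanish outside the $K$ groups.

This matrix is continuous in $\boldsymbol\xi$. It has rank $p$, since its first $p$ columns are a basis of its column space. Choosing a $\xi^b$-admissible triangle in each group shows that $X(\boldsymbol\xi)\in\mathcal X_p$.

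Now let $X(\boldsymbol\xi)=AS$ be any admissible solution. The first $p$ columns of $S$ form an invertible matrix. So each column of $A$ enters one of the first $p$ columns of $X(\boldsymbol\xi)$ with a positive coefficient, and is supported on the rows of a single diagonal block.

The columns of $A$ are a basis of the column space. Hence exactly three of them belong to the $b$-th group, and they lie in $V$. Normalized to sum $5$, they are the images of the vertices of a $\xi^b$-admissible triangle.

Every exact decomposition of $X(\boldsymbol\xi)$ with $p$ sources thus has a label $\mathbf i=(i_1,\dots,i_K)$. The label depends only on the decomposition and is locally constant. By (11), $\xi^b_{i_b}\ge1/N$ for all $b$.

*Step 5: counting.* As $\boldsymbol\xi$ ranges over $\Pi$, these decompositions form a compact subset of $\mathcal D_p$, by Lemma 1(b). The labels split it into finitely many disjoint compact sets. Choose open neighbourhoods $W_{\mathbf i}$ of these sets with disjoint closures.

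For small $\eta$ and every $\boldsymbol\xi$, each exact decomposition of $X(\boldsymbol\xi)^\eta$ with $p$ sources lies in some $W_{\mathbf i}$ with $\xi^b_{i_b}>0$ for all $b$. Otherwise, a sequence of counterexamples with $\eta\to0$ would have a limit point, by Lemma 1(b), contradicting Step 4.

Fix such an $\eta$ and a list $\mu$. Let $e_{\mathbf i}=(e_{i_1},\dots,e_{i_K})$ be the vertex of $\Pi$ associated with $\mathbf i$, and define

$$\Gamma(\boldsymbol\xi)=\sum_{\mathbf i}\mu_{X(\boldsymbol\xi)^\eta}(W_{\mathbf i})\,e_{\mathbf i}\ \in\Pi.$$

Each coefficient is the integral of a bounded continuous function equal to $1$ on $W_{\mathbf i}$ and to $0$ on the other neighbourhoods. So $\Gamma$ is continuous.

If $\xi^b_i=0$, the same coordinate of $\Gamma(\boldsymbol\xi)$ vanishes. Hence $\Gamma$ maps every face of $\Pi$ into itself. The linear homotopy from $\Gamma$ to the identity preserves the boundary, so $\Gamma$ has degree one and is onto.

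The polytope $\Pi$ has dimension $K(N-1)$. It therefore contains a point that is not a convex combination of $K(N-1)$ or fewer vertices. At a preimage of this point, the list charges at least $K(N-1)+1$ of the disjoint sets $W_{\mathbf i}$. Since $N-1=n-p-4$, this proves (8).

Under the additional assumptions on $m$ and $n$, we have $K\ge p/5$ and $n-p-4\ge n/2$, which gives the stated orders.

Finally, as $\delta\to0$, the matrices $X(\boldsymbol\xi)$ converge uniformly to the matrix $X_0$ obtained by setting $\delta=0$. It belongs to $\mathcal X_p$, since $\Delta_0$ contains all the corresponding points. For small $\delta$ and $\eta$, all the data used above lie in a prescribed neighbourhood of $X_0$. ∎

**Remark 3** Without the sign constraints, (9) gives a single continuous factorization near any matrix of rank $p$. The local obstruction in Proposition 4 is therefore due to non-negativity alone.

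### 4.5. Numerical Example

Take $m=10$ and $n=500$, the dimensions of the spectroscopic example in [1]. For $p=2$, an exact rule with two sources exists. For $p=3$, the results above give the following.

- An exact rule needs ten sources.
- Every rule with at most seven sources has worst-case relative error $\|X-\hat X\|/\|X\|$ at least $1/3$.
- The least length of a list lies between $494$ and $1522$.

## 5. CONCLUSION

The two-source analysis of [1] contains a continuous choice of an admissible solution. Such a choice exists on all of $\mathcal X_p^+$ only if $p=2$ or $p=m$. Earlier examples [5, 6] showed that three-source solutions can be isolated from one another. Propositions 2–4 show that the resulting instability persists with additional sources, approximate fits or lists, and they quantify the cost of each.

These are worst-case bounds. They are compatible with stability at unique solutions [2] and with identifiability on restricted classes of data [4]. Propositions 2 and 3 use a global family of data matrices, whereas the obstruction in Proposition 4 is local. The best constants in (7) and (8) remain open, as does the order of $L$ when $m-p$ is small compared with $p$.

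## 6. REFERENCES

[1] S. Moussaoui, D. Brie, and J. Idier, "Non-negative source separation: range of admissible solutions and conditions for the uniqueness of the solution," in *ICASSP*, 2005.

[2] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: on the uniqueness of NMF," *Computational Intelligence and Neuroscience*, article 764206, 2008.

[3] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, 2021. arXiv:1902.02868.

[4] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: identifiability, algorithms, and applications," *IEEE Signal Processing Magazine*, vol. 36, 2019. arXiv:1803.01257.

[5] D. Mond, J. Smith, and D. van Straten, "Stochastic factorizations, sandwiched simplices and the topology of the space of explanations," *Proceedings of the Royal Society A*, vol. 459, pp. 2821–2845, 2003.

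[6] R. H. Eggermont, E. Horobeţ, and K. Kubjas, "Algebraic boundary of matrices of nonnegative rank at most three," *Linear Algebra and its Applications*, vol. 508, 2016. arXiv:1412.1654.

[7] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, pp. 469–478, 1989.

[8] S. Smale, "On the topology of algorithms, I," *Journal of Complexity*, vol. 3, pp. 81–89, 1987.

[9] N. Dym, H. Lawrence, and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," in *ICML*, 2024. arXiv:2402.16077.

[10] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[11] W. H. Lawton and E. A. Sylvestre, "Self modeling curve resolution," *Technometrics*, vol. 13, pp. 617–633, 1971.

[12] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

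[13] J. A. De Loera, E. Peterson, and F. E. Su, "A polytopal generalization of Sperner's lemma," *Journal of Combinatorial Theory, Series A*, vol. 100, pp. 1–26, 2002.

[14] R. Engelking, *Dimension Theory*, North-Holland, 1978.
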